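# Sharp Rates for the Slope in Doubly-Unlinked Regression with an Unknown Nugget

Claude

*Autonomous unpublished manuscript*

## Abstract

In doubly-unlinked regression, two permutations detach the responses from their covariates and from the sites of a latent process. Both are repeated in each of $B$ blocks of size $K$. We determine how accurately the slope can be estimated when $B=O(\log K)$ and the variance of the independent error, the nugget, is unknown. The model is Gaussian. The latent covariance is known, has bounded spectrum, and is the same across blocks at every within-block position. Under a signal-to-noise condition weaker than that of the existing theory, the local minimax squared error has order $B^{-2}N^{-1}$, $B^{-3/2}N^{-1}$ and $(KB)^{-1}$ in three successive regimes. Here $N\le K$ is an explicit effective sample size, which at first grows exponentially in $B$. In two transition windows our bounds differ by a factor $B^{3/2}$. A single estimator, which estimates neither permutation, attains all the upper bounds. We also construct models with $n=KB$ observations in which either link alone gives error $n^{-1/2}$, while the loss of both forces error of nearly $n^{-1/4}$. Under our assumptions this is the largest possible deterioration of the root-$n$ rate.

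## 1 Introduction

A regression slope can sometimes be estimated from records that cannot be linked. The question goes back to DeGroot and Goel (1980), who studied the correlation of a normal sample whose pairing has been lost. Burman, Choudhury and Dey (2026) extended it to dependent data through the model

$$Y=\Pi_XX\beta+\Pi_SW+\epsilon,\tag{1}$$

where $W$ is a latent Gaussian process and $\epsilon$ is white noise of variance $\tau^2$. The $n=KB$ observations form $B$ blocks of size $K$. Each of $\Pi_X$ and $\Pi_S$ applies one unknown permutation in every block.

Their Theorem 2 states that maximum likelihood estimates $\beta$ at nearly the root-$n$ rate. It requires a known error covariance, a strong enough signal, and $B$ above a multiple of $\log K$. It gives no guarantee for fewer blocks and no lower bound. Regression on block averages remains available, but its squared error is of order $1/B$. This leaves a gap of a factor $K$ between the two procedures.

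We study this gap when $\tau^2$ is unknown, as it is in their algorithm and data analysis. With a known nugget, the variance of $Y$ reveals $|\beta|$ and the problem is easy (Section 3). With an unknown nugget, the law of $Y$ identifies only $\beta^2+\tau^2$. All further information must come from the dependence between the two unlinked samples.

The closest earlier results concern independent errors, where (1) is a broken sample of $K$ pairs of $B$-dimensional vectors. Bai and Hsing (2005) and Jiao, Wu and Xu (2025) determined when dependence can be detected in such a sample. Dai, Cullina and Kiyavash (2019) and Wang et al. (2022) determined when the matching can be recovered. Gong, Wu and Xu (2026) found a threshold for consistent estimation with vector covariates and a scalar response. Chen et al. (2026) studied covariance estimation when blocks are shuffled separately, in which case a block is worth about one observation. To our knowledge, the rate of estimation between the detection and recovery thresholds was not known, even for independent errors.

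We contribute a lower bound, an estimator and an example. The lower bound (Theorem 1) holds at each parameter value and for each covariance satisfying our assumptions and a signal-to-noise condition. The estimator (Theorem 2) matches it up to constants outside two transition windows. The example (Theorem 3) shows that losing both links can be polynomially worse than losing either one, and Theorem 4 shows that the example is extremal.

Section 2 sets up the problem and Section 3 states the rates. Section 4 describes the estimator, Section 5 gives the example, and Section 6 discusses what remains open. All proofs are in the supplement.

## 2 Background and Problem Setup

**Notation.** We write $\mathrm{KL}$ for Kullback–Leibler divergence and $\preceq$ for the semidefinite order. The positive constants $c,C$ may change between occurrences. They depend only on the constants $A,A',\varepsilon$ introduced below.

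**Formal Problem Setup.** Collect the $B$ entries at within-block position $j$ into vectors $x_j,y_j,w_j,\epsilon_j\in\mathbb R^B$. Then (1) reads

$$y_j=\beta x_{\pi_X(j)}+w_{\pi_S(j)}+\epsilon_j,\qquad j=1,\dots,K.$$

We observe $(x_j)$ and $(y_j)$. The permutations $\pi_X,\pi_S$ of $\{1,\dots,K\}$ are unknown.

**Assumption 1.** *For constants $A,A'\ge1$:*

1. *$X\sim\mathcal N(0,I_n)$, $W\sim\mathcal N(0,\Gamma)$ and $\epsilon\sim\mathcal N(0,\tau^2I_n)$ are independent. The matrix $\Gamma$ is known and $\Gamma\preceq AI_n$.*
2. *The covariance $\Gamma_0$ of $w_j$ does not depend on $j$.*
3. *The parameter $\theta=(\beta,\tau^2)$ is unknown, with $|\beta|,\tau^2\in[A^{-1},A]$.*
4. *$1\le B\le A'\log K$.*

Condition 2 holds when $W$ is stationary and the blocks are translates of one another. It allows dependence both within and between blocks. The constant $A'$ is arbitrary, so condition 4 excludes only the easy case of many blocks.

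Put $\Sigma=\Gamma+\tau^2I_n$ and $\Sigma_0=\Gamma_0+\tau^2I_B$. After a common rotation of $\mathbb R^B$, we may assume $\Gamma_0=\mathrm{diag}(g_1,\dots,g_B)$.

## 3 Theoretical Guarantees

**Signal-to-Noise Ratio.** Define

$$\mathrm{SNR}_0=\frac{\beta^2\lambda_{\min}(\Sigma)}{\lambda_{\max}(\Sigma_0)^2}.$$

The ratio $\mathrm{SNR}$ of Burman et al. has $\lambda_{\max}(\Sigma)$ in place of $\lambda_{\max}(\Sigma_0)$, so $\mathrm{SNR}_0\ge\mathrm{SNR}$. Their hypothesis $\log\mathrm{SNR}>1$ therefore implies the condition $\mathrm{SNR}_0\ge1$ used below.

**Effective Sample Size.** Let $\lambda_b=\beta^2/(g_b+\tau^2)$ and $\rho_b=\sqrt{\lambda_b/(1+\lambda_b)}$. Define

$$\Lambda(s)=\frac12\sum_{b=1}^B\left\{s\log(1+\lambda_b)-\log(1-s^2\rho_b^2)\right\},\qquad N=\min_{0\le s\le1}K^{1-s}e^{\Lambda(s)}.$$

The ratio $N/K$ is the soft-covering bound of channel resolvability theory (Hayashi 2006; Parizi, Telatar and Merhav 2017). The regimes are determined by

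$$J_0=\Lambda'(0)=\frac12\sum_b\log(1+\lambda_b),\qquad J_1=\Lambda'(1)=J_0+\sum_b\lambda_b.$$

Fix $\varepsilon>0$, and define lower and upper rates for the squared error as follows.

| Regime | Condition | $\underline r(\theta)$ | $\overline r(\theta)$ |
|---|---|---|---|
| I | $J_1\le\log K$ | $B^{-2}N^{-1}$ | $B^{-2}N^{-1}$ |
| II | $J_0+\varepsilon B\le\log K\le J_1-\varepsilon B$ | $B^{-3/2}N^{-1}$ | $B^{-3/2}N^{-1}$ |
| III | $\log K\le J_0$ | $n^{-1}$ | $n^{-1}$ |
| Transition | all other cases | $B^{-5/2}N^{-1}$ | $B^{-1}N^{-1}$ |

In Regime I we have $N=\prod_b(1+\lambda_b)$, and in Regime III we have $N=K$.

**Rates for Estimation.** The lower bound uses only the small set of alternatives

$$\mathcal U(\theta)=\left\{(\beta',\tau'^2):\ 1-\tfrac1{2B}\le\beta'/\beta\le1,\ \ \tau^2\le\tau'^2\le\tau^2+\tfrac1B\right\}.$$

**Theorem 1.** *Let Assumption 1 hold. Suppose that $\mathrm{SNR}_0\ge1$ at $\theta$, or that $w_1,\dots,w_K$ are independent. Then every estimator satisfies*

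$$\sup_{\theta'\in\mathcal U(\theta)}\ \max_{\pi_X,\pi_S}\ \mathbb P_{\theta',\pi_X,\pi_S}\left(|\hat\beta-\beta'|\ge c\sqrt{\underline r(\theta)}\right)\ge\frac14.$$

**Theorem 2.** *Under Assumption 1, the estimator of Section 4 satisfies, for all $\theta$, all $\pi_X,\pi_S$ and all $t\ge1$,*

$$\mathbb P_{\theta,\pi_X,\pi_S}\left(|\hat\beta-\beta|>t\sqrt{\overline r(\theta)}\right)\le Ct^{-c}.$$

The proofs are in Sections S1.2 and S1.3. On $\mathcal U(\theta)$ the function $\Lambda$ changes by $O(1)$, so $N$ changes by a bounded factor. Regime I is preserved there, and for large $B$ Regime II is preserved with $\varepsilon/2$ in place of $\varepsilon$. Applying Theorem 2 with $2A$ therefore shows that the two theorems give the local minimax rate, up to constants, in Regimes I–III.

Under the conditions of Theorem 1, this has three consequences.

- In Regime I each block multiplies the effective sample size by $1+\lambda_b$, and the rate does not depend on $K$. For bounded $B$, no estimator is consistent.
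- The root-$n$ rate is attained when $J_0\ge\log K$. It is missed by a power of $K$ when $J_0/\log K$ stays below a constant less than one. For comparison, exact matching with independent errors requires $J_0\ge(2-o(1))\log K$ (Dai et al. 2019; Wang et al. 2022).
- The rate depends on $\Gamma$ only through $\Gamma_0$. Dependence between positions within a block does not change its order.

For an explicit case, take $\Gamma_0=\sigma^2I_B$, so that $\lambda_b=\lambda$ and $\rho_b=\rho$, and let $B/\log K\to a\in(0,\infty)$. Put $a_1=2/\{\log(1+\lambda)+2\lambda\}$ and $a_2=2/\log(1+\lambda)$. Both rates are then $K^{-\chi(a)+o(1)}$, where

$$\chi(a)=\begin{cases}a\log(1+\lambda),&a\le a_1,\\ 1-s(1-a/a_2)-\frac a2\log(1-s^2\rho^2),&a_1<a<a_2,\\ 1,&a\ge a_2,\end{cases}$$

and $s\in(0,1)$ solves $as\rho^2=(1-a/a_2)(1-s^2\rho^2)$.

**The Role of the Nugget.** Theorem 1 does not apply when $\tau^2$ is known, which is the setting of the theorems of Burman et al. In that case the moment estimator $\mathrm{sign}(\hat\beta^{(0)})\sqrt{(\hat\omega-\tau^2)_+}$, with the notation of Section 4, has error $O_P(n^{-1/2})$ whenever $B\to\infty$. This follows from (9) below. Moment estimators for shuffled data were studied by Abid, Poon and Zou (2017).

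## 4 Estimation by Summing over All Pairs

The estimator gives each possible pair a weight, much as the count test of Tamir (2022) does for detection. It then matches the total weight to its expectation.

Let $\omega=\beta^2+\tau^2$. Let $P_{\beta,\omega}$ be the law of a correctly linked pair $(x,y)$. Under it, the coordinate pairs are independent and centered Gaussian, with covariances

$$S_b(\beta,\omega)=\begin{pmatrix}1&\beta\\ \beta&g_b+\omega\end{pmatrix}.$$

Let $\mathcal G$ be a maximal $1/B$-separated set, in the sup norm, of the values of $(\beta,\omega)$ allowed by Assumption 1. For a tuning point $\vartheta=(\beta_0,\omega_0)\in\mathcal G$, put

$$L_\vartheta=\frac{dP_{\beta_0,\omega_0}}{dP_{0,\omega_0}},\qquad M_\vartheta=\max\{K,e^{J_0(\vartheta)}\},\qquad \phi=\frac{L_\vartheta}{L_\vartheta+M_\vartheta}.$$

Define

$$h(x,y)=\phi(x,y)-\phi(-x,y),\qquad T=\frac1K\sum_{i,j}h(x_i,y_j),\qquad \Psi(\beta,\omega)=\int h\,dP_{\beta,\omega}.$$

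The kernel $h$ is odd in each argument. Incorrect pairs therefore have mean zero, and $\mathbb ET=\Psi(\beta,\omega)$.

Let $\hat\omega=\|Y\|^2/n-\mathrm{tr}(\Gamma_0)/B$. Let $\hat\beta_\vartheta$ minimize $|\Psi(\beta',\hat\omega)-T|$ over $|\beta'-\beta_0|\le d_0$, with $\hat\omega$ clipped to $[\omega_0-d_0,\omega_0+d_0]$. The small constant $d_0=d_0(A)$ is fixed in the proof of Proposition 4.

**Algorithm 1.**

1. Regress $\sum_jy_j$ on $\sum_jx_j$ by least squares, and call the slope $\hat\beta^{(0)}$.
2. For $l=1,2$, take the point $\vartheta\in\mathcal G$ nearest to $(\hat\beta^{(l-1)},\hat\omega)$ and set $\hat\beta^{(l)}=\hat\beta_\vartheta$.
3. Return $\hat\beta=\hat\beta^{(2)}$.

Apart from two one-dimensional root searches, this takes two passes over the $K^2$ pairs.

## 5 The Cost of the Second Broken Link

Let the positions form clusters of size $m$. Let $w_j$ be common to the members of a cluster, with law $\mathcal N(0,\sigma^2I_B)$, independently across clusters. This describes repeated measurements at well-separated sites. If $\pi_S$ is known, differencing within a cluster removes $W$. The next theorem shows that no estimator can imitate this step when $\pi_S$ is lost.

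**Theorem 3.** *For every $\zeta\in(0,1/4)$ there are constants $m,\sigma^2,a$, a parameter $\theta_0$ with $\mathrm{SNR}_0=1$, and a neighborhood $\mathcal V$ of $\theta_0$ with the following properties. Let $K\to\infty$ through multiples of $m$, with $B=\lceil a\log K\rceil$.*

*(a) If either $\pi_X$ or $\pi_S$ is given, some estimator has error $O_P(n^{-1/2})$, uniformly over $\mathcal V$ and the permutations.*

*(b) If neither is given, then for large $K$ every estimator has error at least $n^{-1/4-\zeta}$, with probability at least $1/4$, for some $\theta\in\mathcal V$ and some permutations.*

The exponent $1/4$ is extremal, because knowledge of $\pi_S$ can at most square the effective sample size.

**Theorem 4.** *Let Assumption 1 hold with $\mathrm{SNR}_0\ge1$, and suppose that $\pi_S$ is given. Then the conclusion of Theorem 1 holds with $B^{-5/2}N^{-2}$ in place of $\underline r(\theta)$.*

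Suppose, then, that the root-$n$ rate is attainable on $\mathcal U(\theta)$ when $\pi_S$ is given. Theorem 4 forces $N^2\gtrsim nB^{-5/2}$. Theorem 2 then gives error $n^{-1/4}$, up to logarithmic factors, without $\pi_S$. Theorems 3 and 4 are proved in Section S1.4.

## 6 Discussion

Repeating a masking permutation preserves far more information about the slope than the block averages contain. Under our assumptions, the effective sample size grows exponentially with the number of blocks until it saturates at $K$.

Two questions remain. We have not determined the power of $B$ in the transition windows. We also do not know the rate for general dependence when $\mathrm{SNR}_0<1$. Some condition of this kind is needed in Theorem 1. A strong latent process can reveal its own clusters and restore the root-$n$ rate, as shown at the end of the proof of Theorem 3.

---

# SUPPLEMENTARY MATERIAL

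## S1 Proofs

By symmetry, take $\beta>0$. Write $\gamma=\mathcal N(0,I_B)$, $q=\mathcal N(0,\Sigma_0)$ and $\nu=\mathcal N(0,\Sigma_0+\beta^2I_B)$, and use the same letters for their densities. Let $P=P_{\beta,\omega}$, $Q=\gamma\otimes\nu$ and

$$L(x,y)=\frac{dP}{dQ}(x,y)=\frac{q(y-\beta x)}{\nu(y)}.$$

For $(x,y)\sim P$, standardize the sum and the difference of the $b$th coordinate of $x$ and the standardized $b$th coordinate of $y$. This gives a vector $Z\sim\mathcal N(0,I_{2B})$ with

$$\log L=J_0+\frac12\sum_b\rho_b(Z_b^2-Z_{B+b}^2).$$

Hence $\mathbb E_PL^s=e^{\Lambda(s)}$.

Let $s_*$ be the minimizer defining $N$. Put $M=\max\{K,e^{J_0}\}$ and $U=\log(L/M)$, and let $\mathbb E_*$ denote expectation under $P$ tilted by $L^{s_*}$. Since $M=K$ whenever $s_*>0$,

$$\mathbb E_Pf=\frac NK\,\mathbb E_*\left[fe^{-s_*U}\right].\tag{2}$$

Lemma 1 in Section S1.5 collects the properties of the tilted law.

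Let $\bar P_\theta$ be the law of the data when $\pi_X$ and $\pi_S$ are independent and uniform. Let $\mathcal I$ be the mutual information of $X$ and $Y$ under $\bar P_\theta$. Put

$$\xi_j=w_{\pi_S(j)}+\epsilon_j,\qquad \Delta=\mathrm{KL}\left(\mathrm{law}(\xi_1,\dots,\xi_K)\,\|\,q^{\otimes K}\right).$$

### S1.1 Propositions used in Theorems

The first proposition turns an information bound into an estimation bound. Hadar et al. (2019) proved a bound of this type for correlation estimation under communication constraints, by a different method.

**Proposition 1.** *There are two points of $\mathcal U(\theta)$ whose slopes differ by at least $c/\{B(1+\sqrt{\mathcal I})\}$ and whose laws $\bar P$ are within total variation distance $1/2$.*

*Proof.* Let $X_t=e^{-t}X+\sqrt{1-e^{-2t}}\,G$, where $G$ is an independent standard Gaussian vector. Then $X=e^{-t}X_t+\sqrt{1-e^{-2t}}\,G'$, with $G'$ standard Gaussian and independent of $X_t$. Thus $(X_t,Y)$ has law $\bar P_{\theta_t}$, where

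$$\theta_t=\left(\beta e^{-t},\ \tau^2+\beta^2(1-e^{-2t})\right).$$

With $\delta=1/(4A^2B)$, we have $\theta_t\in\mathcal U(\theta)$ for $0\le t\le2\delta$.

Let $F(t)$ be the Fisher information of $\bar P_{\theta_t}$ about $t$. The law of $Y$ does not depend on $t$, and the law of $X$ given $Y$ is a finite Gaussian mixture. Apply Lemma 3 conditionally on $Y$ and average, to get $\int_\delta^{2\delta}F\le\mathcal I/\delta$.

Divide $[\delta,2\delta]$ into $k=\lfloor\sqrt{\mathcal I}\rfloor+1$ equal intervals. On one of them, say $[t,t']$, the integral of $F$ is at most $\mathcal I/(k\delta)$. By Cauchy–Schwarz, the corresponding densities satisfy

$$\int\left(\sqrt{\bar p_{\theta_t}}-\sqrt{\bar p_{\theta_{t'}}}\right)^2\le\frac{t'-t}4\int_t^{t'}F\le\frac{\mathcal I}{4k^2}\le\frac14.$$

The total variation distance is therefore at most $1/2$. The slopes differ by at least $\beta e^{-2\delta}\delta/k$. ∎

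The next proposition shows that shuffling hides the dependence of the noise. Han and Niles-Weed (2024) proved related bounds for shuffled independent observations. The erasure step is the comparison of Samorodnitsky (2016) and Polyanskiy and Wu (2017).

**Proposition 2.** *If $\mathrm{SNR}_0\ge1$, then for every $s\in(0,1]$,*

$$\Delta\le Cs^{-1}K^{1-s}e^{\Lambda(s)-csB}.$$

*Proof.* Put $\kappa=\lambda_{\max}(\Sigma_0)/\lambda_{\min}(\Sigma)\in[1,C]$. The hypothesis gives $\lambda_b\ge\kappa$ for all $b$. Define

$$\eta_0=1-\frac1{\kappa+1/3},\qquad\eta=1-\frac1{\kappa+2/3},\qquad p=\frac{\eta_0}{\eta}\le1-c.$$

Let $\mathsf K_p$ be the channel that multiplies its input by $\sqrt p$ and adds $\mathcal N(0,(1-p)I_B)$ noise. Then $\mathsf K_{\eta_0}=\mathsf K_p\mathsf K_\eta$.

The vectors $\Sigma_0^{-1/2}(w_j+\epsilon_j)$ have joint covariance between $\kappa^{-1}I$ and $CI$. Since $1-\eta_0<1/\kappa$ and $\eta_0\ge1/4$, they can be generated by applying $\mathsf K_{\eta_0}$ independently to jointly Gaussian vectors $u_j\sim\gamma$ with joint covariance at most $CI$.

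Let $z_1,\dots,z_K$ be the outputs of $\mathsf K_\eta$ on the $u_j$, in uniformly random order. Put $H_k=\mathrm{KL}(\mathrm{law}(z_1,\dots,z_k)\|\gamma^{\otimes k})$. Applying $\mathsf K_p$ to each $z_j$ produces the law of $(\Sigma_0^{-1/2}\xi_j)_j$.

*Step 1: erasure.* By the chain rule and (K2), applying $\mathsf K_p$ to one vector leaves at most $p$ times the original divergence, plus $1-p$ times the divergence with that vector deleted. Apply this to each vector in turn. Exchangeability gives

$$\Delta\le\mathbb EH_{K-E},\qquad E\sim\mathrm{Bin}(K,1-p).$$

*Step 2: increments.* Let $m=K-k+1$, and let $\ell(u,\cdot)$ be the density of $\mathsf K_\eta(u)$ with respect to $\gamma$. Condition on $z_1,\dots,z_{k-1}$, on their original indices, and on all the $u_j$. Then $z_k$ has density $\bar\ell(z)=m^{-1}\sum_j\ell(u_j,z)$, where the sum is over the unused indices. These indices are independent of $(u_j)$, and $\mathbb E\ell(u_j,z)=1$ for each $z$.

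For $t\ge-1$ we have $(1+t)\log(1+t)-t\le|t|^{1+s}/s$. Indeed, the left side is at most $t^2$ when $|t|\le1$, and at most $t\log(1+t)$ when $t>1$. Convexity of the divergence and Lemma 2 now give

$$H_k-H_{k-1}\le\frac1s\int\mathbb E|\bar\ell(z)-1|^{1+s}\gamma(dz)\le\frac Cs\,m^{-s}\iint\ell^{1+s}\,d\gamma\,d\gamma.$$

The double integral equals $e^{\Lambda(s)}$ computed with every $\rho_b^2$ replaced by $\eta$. Since $\rho_b^2\ge1-1/(\kappa+1)$, it is at most $e^{\Lambda(s)-csB}$.

*Step 3: summation.* We have $\sum_{m=E+1}^Km^{-s}\le K(E+1)^{-s}$. By Jensen's inequality,

$$\mathbb E(E+1)^{-s}\le\{\mathbb E(E+1)^{-1}\}^s\le\{(1-p)K\}^{-s}.$$

Combining the three steps proves the claim. ∎

**Proposition 3.** *Under the conditions of Theorem 1, $\mathcal I$ is at most $CN$ in Regime I, $CN/\sqrt B$ in Regime II, and $CN\sqrt B$ in the transition windows.*

*Proof.* We bound $\mathrm{KL}(\bar P_\theta\|Q^{\otimes K})$, which is at least $\mathcal I$. If the $w_j$ are independent then $\Delta=0$. Otherwise Proposition 2 applies.

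*Regime I.* Let $\bar P'$ be the law of the data when the $\xi_j$ are replaced by independent draws from $q$. Data processing gives $\mathrm{KL}(\bar P_\theta\|\bar P')\le\Delta$. The Donsker–Varadhan inequality, applied to $\log(d\bar P'/dQ^{\otimes K})$, then gives

$$\mathrm{KL}(\bar P_\theta\|Q^{\otimes K})\le2\Delta+\log\int\left(\frac{d\bar P'}{dQ^{\otimes K}}\right)^2dQ^{\otimes K}.$$

By Mehler's formula, the singular values of $L$ are $\prod_b\rho_b^{k_b}$, for integers $k_b\ge0$. All but the first are at most $1-c$. By (K3), the logarithm is at most $C\prod_b(1-\rho_b^2)^{-1}=CN$. Proposition 2 with $s=1$ gives $\Delta\le CN$.

*The other cases.* We first prove that

$$\mathrm{KL}(\bar P_\theta\|Q^{\otimes K})\le\Delta+\sum_{m=1}^K\mathbb E_P\log(1+L/m).\tag{3}$$

Apply the chain rule to $y_1,\dots,y_K$ given $X$. In the $k$th term, condition also on $(\pi_X(j),\xi_j)_{j<k}$, which can only increase the term. Let $q_k$ be the density of $\xi_k$ given $\xi_1,\dots,\xi_{k-1}$, and let $m=K-k+1$. The conditional density of $y_k$ is $m^{-1}\sum_iq_k(y-\beta x_i)$, where the sum is over unused indices.

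Write $L=L(x_{\pi_X(k)},y_k)$, and put

$$R_1=\frac{q_k(\xi_k)}{q(\xi_k)},\qquad R_2=\frac{\int q_k(y_k-\beta x)\,\gamma(dx)}{\nu(y_k)},\qquad\alpha=\frac L{L+m}.$$

Apply Jensen's inequality to the $m-1$ incorrect covariates in the sum. The $k$th term is at most

$$\mathbb E\log\left(\frac{R_1L}m+R_2\right)=\mathbb E\log\left(1+\frac Lm\right)+\mathbb E\log R_1+\mathbb E\log\frac{\alpha R_1+(1-\alpha)R_2}{R_1}.$$

Marginally $\xi_k\sim q$, so $(x_{\pi_X(k)},y_k)\sim P$. The terms $\mathbb E\log R_1$ sum to $\Delta$.

Reweighting by $1/R_1$ makes $\xi_k$ a draw from $q$ that is independent of its predecessors. Under this reweighted law, $R_1$ and $R_2$ both have conditional mean one given $(x_{\pi_X(k)},\xi_k)$, because $\mathbb Eq_k(z)=q(z)$ for every $z$. The last fraction therefore has mean one, and its expected logarithm is nonpositive. This proves (3).

In the present cases $M=K$, so $L/K=e^U$. Comparison with an integral gives

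$$\sum_{m=1}^K\log(1+L/m)\le K\left\{\log(1+e^U)+e^U\log(1+e^{-U})\right\}\le K(2+|U|)\min(1,e^U).$$

By (2), the sum in (3) is at most

$$N\,\mathbb E_*\left[(2+|U|)\min\left\{e^{-s_*U},e^{(1-s_*)U}\right\}\right].$$

In Regime II the minimum is at most $e^{-c|U|}$. Lemma 1(c) then bounds the expectation by $C/\sqrt B$. Proposition 2 with $s=s_*$ gives $\Delta\le CNe^{-cB}$.

In the transition windows the expectation is at most $2+\mathbb E_*|U|\le C\sqrt B$. Take $s=\max(s_*,B^{-1/2})$ in Proposition 2. The derivative of $(1-s)\log K+\Lambda(s)$ vanishes at $s_*$, and $\Lambda''\le CB$. Hence $K^{1-s}e^{\Lambda(s)}\le CN$, and $\Delta\le CN\sqrt B$. ∎

**Proposition 4.** *There are constants $d_1>0$ and $B_0$ with the following property. If $B\ge B_0$ and $d=\|\vartheta-(\beta,\omega)\|_\infty\le d_1$, then for $0<u\le1/B$,*

$$\mathbb P(|\hat\beta_\vartheta-\beta|>u)\le Ce^{CBd}\,\overline r(\theta)/u^2.$$

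*Proof.* We take $d_1$ small, so that $\beta_0>0$. Let $\varsigma(t)=1/(1+e^{-t})$. Both $\log\varsigma$ and $\log\varsigma'$ are 1-Lipschitz.

*Step 1: monotonicity.* Under $P_{\beta',\omega'}$, the weight $\phi$ has the law of

$$\varsigma\Big(J_0(\vartheta)-\log M_\vartheta+\frac12\sum_{k=1}^{2B}\mu_k(\beta',\omega')Z_k^2\Big).\tag{4}$$

Here $\mu_b>0>\mu_{B+b}$ are the eigenvalues of

$$\left\{S_b(0,\omega_0)^{-1}-S_b(\beta_0,\omega_0)^{-1}\right\}S_b(\beta',\omega').$$

They are distinct, and hence smooth in all the parameters. At $\omega'=\omega_0$ they equal

$$\rho^0\frac{1+\rho'}{1+\rho^0}\quad\text{and}\quad-\rho^0\frac{1-\rho'}{1-\rho^0},\qquad\text{where }(\rho^0,\rho')=\frac{(\beta_0,\beta')}{\sqrt{g_b+\omega_0}}.$$

Both increase in $\beta'$. By compactness we can fix $d_0=d_0(A)$ so that

$$c\le\partial_{\beta'}\mu_k\le C,\qquad|\partial_{\omega'}\mu_k|\le C\tag{5}$$

whenever $|\beta'|\le\beta_0+d_0$ and $|\omega'-\omega_0|\le d_0$.

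On this set, the law of $\phi$ is stochastically increasing in $\beta'$. If $\Phi(\beta',\omega')$ denotes its mean, then $\Psi(\beta',\omega')=\Phi(\beta',\omega')-\Phi(-\beta',\omega')$. Thus $\Psi$ is strictly increasing in $\beta'$.

*Step 2: the derivative of the mean.* Let $D=\inf_{|\beta'-\beta|\le1/B}\partial_{\beta'}\Psi(\beta',\omega)$. For such $\beta'$, the eigenvalues are $\pm\rho_b+O(d+1/B)$. On the event $\mathcal E$ of Lemma 1, the argument of $\varsigma$ in (4) is therefore $U+O(1+Bd)$. Differentiating (4) and using (5) and (2), we obtain

$$D\ge cBe^{-CBd}\frac NK\,\mathbb E_*\left[\varsigma'(U)e^{-s_*U};\mathcal E\right].$$

In Regime I the integrand is $(1+e^U)^{-2}$, which is at least $1/4$ on $\{U\le0\}$. In the other cases it is at least $c$ on $\{|U|\le H\}$. Lemma 1 gives

$$D\ge ce^{-CBd}\frac NK\times\begin{cases}B&\text{in Regime I},\\ \sqrt B&\text{otherwise}.\end{cases}\tag{6}$$

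*Step 3: the variance.* The statistic $T$ is unchanged by relabeling, so we may take both permutations to be the identity. After whitening, Lemma 2 gives $\mathrm{Var}\sum_jh(x_j,y_j)\le CK\,\mathbb E_Ph^2$.

For the remaining terms, let $S$ be a uniformly random subset of $\{1,\dots,K\}$. The usual decoupling identity is

$$\sum_{i\ne j}h(x_i,y_j)=4\,\mathbb E_S\sum_{j\notin S}\sum_{i\in S}h(x_i,y_j).$$

For fixed $S$, the vectors $(x_i)_{i\in S}$ are independent of $(y_j)_{j\notin S}$. Condition on the former, and apply Lemma 2 to the odd function $\sum_{i\in S}h(x_i,\cdot)$. The double sum has second moment at most $CK^2\mathbb E_Qh^2$, and by Jensen's inequality so does the left side.

Now $h^2\le\phi(x,y)^2+\phi(-x,y)^2$. By Step 1, $\mathbb E_Ph^2\le2\mathbb E_P\phi^2$. By symmetry, $\mathbb E_Qh^2\le2\mathbb E_P[\phi^2/L]$. Hence

$$\mathrm{Var}\,T\le C\,\mathbb E_P\left[\phi^2(K^{-1}+L^{-1})\right].$$

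Comparing the quadratic forms $\log L_\vartheta$ and $\log L$ gives $\phi\le\varsigma(U)e^{Cd(B+\|Z\|^2)}$. Since $K\le M$, we also have $\varsigma(U)^2(K^{-1}+L^{-1})\le\varsigma(U)/K$. By (2),

$$\mathrm{Var}\,T\le\frac{CN}{K^2}\,\mathbb E_*\left[\varsigma(U)e^{-s_*U}e^{Cd(B+\|Z\|^2)}\right].$$

The factor $\varsigma(U)e^{-s_*U}$ is always at most one, and in Regime II it is at most $e^{-c|U|}$. In the general case, use Lemma 1(d). In Regime II, use Lemma 1(c) on $\mathcal E$, and Cauchy–Schwarz with Lemma 1(d) on its complement. This yields

$$\mathrm{Var}\,T\le Ce^{CBd}\frac N{K^2}\times\begin{cases}B^{-1/2}&\text{in Regime II},\\ 1&\text{otherwise}.\end{cases}\tag{7}$$

*Step 4: inversion.* By (4) and (5), there is $c_1>0$ such that $|\hat\omega-\omega|\le c_1u$ implies

$$\Psi(\beta+u,\hat\omega)\ge\Psi(\beta+u/2,\omega),\qquad\Psi(\beta-u,\hat\omega)\le\Psi(\beta-u/2,\omega).$$

If also $|T-\mathbb ET|<Du/2$, then monotonicity gives $|\hat\beta_\vartheta-\beta|<u$.

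Before clipping, $\hat\omega$ is unbiased, with variance $2\,\mathrm{tr}\{(\Sigma+\beta^2I)^2\}/n^2\le C/n$. Clipping only reduces its error. Chebyshev's inequality therefore gives

$$\mathbb P(|\hat\beta_\vartheta-\beta|>u)\le\frac C{u^2}\left(\frac1n+\frac{\mathrm{Var}\,T}{D^2}\right).\tag{8}$$

By (6) and (7), $\mathrm{Var}\,T/D^2\le Ce^{CBd}\,\overline r$. By Lemma 1(a), $1/n\le C\overline r$. ∎

### S1.2 Proof of Theorem 1

Suppose two laws are within total variation distance $1/2$. Under at least one of them, any estimator misses the slope by half the difference of the two slopes, with probability at least $1/4$. The maximum over permutations is at least the average over permutations.

Outside Regime III, the theorem now follows from Propositions 1 and 3. We use $N\ge e^{cB}$, from Lemma 1(a), to absorb the $1$ in $1+\sqrt{\mathcal I}$.

In Regime III, fix the permutations and $\tau^2$, and take $\beta'=\beta(1-c/\sqrt n)$. Since $B\le A'K$, this point lies in $\mathcal U(\theta)$ for small $c$. The divergence between the two laws is $(\beta-\beta')^2\,\mathrm{tr}(\Sigma^{-1})/2\le A^3c^2/2$. Pinsker's inequality completes the proof. ∎

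### S1.3 Proof of Theorem 2

The estimator is bounded, and $\overline r\ge e^{-CB}$. The probability in the theorem therefore vanishes unless $t\le Ce^{CB}$. It suffices to prove the bound $C(t^{-2}+e^{-cB})$ for large $B$.

Put $\bar x=K^{-1/2}\sum_jx_j$ and $\bar y=K^{-1/2}\sum_jy_j$. Then $\bar x\sim\gamma$ and $\bar y=\beta\bar x+\bar e$, where $\bar e$ is Gaussian, independent of $\bar x$, with covariance at most $2AI_B$. Conditioning on $\bar x$ gives the first of the bounds

$$\mathbb P(|\hat\beta^{(0)}-\beta|>u)\le2\left(1+\frac{u^2}{2A}\right)^{-B/2},\qquad\mathbb E(\hat\omega-\omega)^2\le\frac Cn.\tag{9}$$

The second was noted above. Neither uses condition 4 of Assumption 1. Since $K\ge e^{B/A'}$, we have $|\hat\omega-\omega|\le1/B$ except with probability $Ce^{-cB}$.

By Lemma 1(a), $\overline r\le e^{-cB}$. Choose a constant $d_2\le d_1$ so small that the factor $e^{CBd_2}\,\overline r$ in Proposition 4 is still exponentially small in $B$. By (9), the first tuning point is within $d_2$ of $(\beta,\omega)$, except with probability $Ce^{-cB}$.

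Apply Proposition 4 with $u=1/B$, and take a union bound over the $O(B^2)$ points of $\mathcal G$ within that distance. This gives $|\hat\beta^{(1)}-\beta|\le1/B$, except with probability $Ce^{-cB}$.

On these events the second tuning point is within $3/B$ of $(\beta,\omega)$. Only a bounded number of points of $\mathcal G$ are that close. A second union bound, with $u=\min(t\sqrt{\overline r},1/B)$, gives

$$\mathbb P\left(|\hat\beta-\beta|>t\sqrt{\overline r}\right)\le C\left(t^{-2}+B^2\overline r+e^{-cB}\right).$$

The term $B^2\overline r$ is exponentially small in $B$, which completes the proof. ∎

### S1.4 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** For a large integer $v$, take

$$m=v^2+1,\qquad\sigma^2=v-1,\qquad\theta_0=(v,1),\qquad a=2/\log(m/4).$$

Assumption 1 holds with constants depending only on $v$. At $\theta_0$ we have $\Sigma_0=vI_B$ and $\lambda_{\min}(\Sigma)=1$. Hence $\mathrm{SNR}_0=1$ and $\lambda_b=v$.

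*Part (b).* For $0<s<1$,

$$\limsup_{K\to\infty}\frac{\log N}{\log K}\le1-s+\frac{s\log(1+v)-\log(1-s^2)}{\log(m/4)}.$$

The right side tends to $1-s/2$ as $v\to\infty$. Take $s=1-\zeta$ and then $v$ large, so that $N\le K^{1/2+\zeta}$ for large $K$. In every regime $\underline r\ge B^{-5/2}N^{-1}$, and $\mathcal U(\theta_0)\subset\mathcal V$ for large $K$. Theorem 1 gives (b).

*Part (a).* If $\pi_X$ is given, ordinary least squares has conditional variance at most $\lambda_{\max}(\Sigma)/\|X\|^2$, which is $O_P(1/n)$.

If $\pi_S$ is given, the clusters of responses are known. For cluster $k$, let $\tilde y_k$ be its first response minus the average of the other $m-1$. This removes $W$. The vector $\tilde y_k$ has covariance $\tilde\sigma^2I_B$, where $\tilde\sigma^2=\omega m/(m-1)$. Its coordinatewise correlation is $\varrho=\beta/\tilde\sigma$ with the covariate of the first response, and $-\varrho/(m-1)$ with each other covariate of the cluster. At $\theta_0$ we have $\varrho=1-1/m$.

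Put $t=\sqrt{1-3/m}$. Choose a compact interval $\mathcal R\subset(t,1)$, with $1-1/m$ in its interior, such that $\varrho/(m-1)<t$ on $\mathcal R$. Choose $\mathcal V$ so that $\varrho$ stays in a compact part of the interior of $\mathcal R$. Define

$$\tilde h(x,y)=\frac{\langle x,y\rangle}B\,\mathbf 1\{|\langle x,y\rangle|>t\|x\|\|y\|\},\qquad\tilde T=\frac mK\sum_k\sum_{i=1}^K\tilde h(x_i,\tilde y_k).$$

Let $G_0(\varrho)$ be the mean of $\tilde h$ for standard Gaussian vectors with coordinatewise correlation $\varrho$. Then

$$\mathbb E\tilde T=\tilde\sigma\,G(\varrho),\qquad G(\varrho)=G_0(\varrho)+(m-1)G_0\left(-\frac\varrho{m-1}\right).$$

Uniformly on $\mathcal R$, except with probability $Ce^{-cB}$, the indicator equals one for the first covariate of a cluster and zero for its other covariates. Differentiation in $\varrho$ multiplies the integrand by a score whose $L^4$ norm is $O(\sqrt B)$. Also, $\mathbb E\langle x,y\rangle/B=\varrho$ has derivative one. Hölder's inequality therefore gives $G'\to1$ uniformly on $\mathcal R$.

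The same exponential bound shows that each within-cluster term has variance $O(1/B)$. Clusters are independent, so these terms contribute $O(1/n)$ to $\mathrm{Var}\,\tilde T$.

Since $\tilde h$ is odd in each argument, cross terms from different unordered pairs of clusters are uncorrelated. They contribute at most $C\,\mathbb E\tilde h(x,\tilde y)^2$, with $x$ and $\tilde y$ independent. For such vectors, the angle is independent of the norms, and the absolute cosine exceeds $t$ with probability at most $(1-t^2)^{(B-1)/2}$. This contribution is therefore at most

$$C(3/m)^{B/2}\le CK^{-1}(3/4)^{B/2}\le C/n.$$

Estimate $\tilde\sigma$ by $\hat\sigma=\{\hat\omega_+m/(m-1)\}^{1/2}$. Set $\hat\beta=\hat\sigma\,G^{-1}(\tilde T/\hat\sigma)$, with the argument clipped to $G(\mathcal R)$. Both $\hat\sigma$ and $\tilde T$ have error $O_P(n^{-1/2})$, and $G^{-1}$ is uniformly Lipschitz. This proves (a). ∎

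**The signal-to-noise condition cannot be deleted.** Keep $m,a,\theta_0$ as above, but let $\sigma^2$ be a large constant. Then $\|y_j-y_{j'}\|^2$ has law $2\omega\chi_B^2$ within a cluster and $2(\omega+\sigma^2)\chi_B^2$ between clusters. By Chernoff's bound, comparison with $\sigma B$ misclassifies each pair with probability at most $K^{-3}$ when $\sigma$ is large. The clusters are thus recovered with probability tending to one, and the estimator above has error $O_P(n^{-1/2})$ with neither permutation given. Yet $N\le\{1+v^2/(\sigma^2+1)\}^B\le K^{1/2}$ for large $\sigma$ and $K$, so the conclusion of Theorem 1 fails.

**Proof of Theorem 4.** Split $W$ into independent Gaussian parts with covariances $\Gamma-\lambda_{\min}(\Gamma)I$ and $\lambda_{\min}(\Gamma)I$. Reveal the first part in addition to $\pi_S$, and subtract it from the responses. The result is model (1) with independent $w_j$, in which every $\lambda_b$ is replaced by $\lambda_+=\beta^2/\lambda_{\min}(\Sigma)$. Theorem 1 applies to this model. Mark its quantities by a subscript $+$.

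With $\kappa$ as in Proposition 2, we have $\lambda_+\le\kappa\lambda_b\le\lambda_b^2$ for all $b$. Thus $1+\lambda_+\le(1+\lambda_b)^2$, or equivalently $\rho_+^2\le2\rho_b^2-\rho_b^4$. It follows that $1-s^2\rho_+^2\ge(1-s^2\rho_b^2)^2$ for $s\in[0,1]$. Hence $\Lambda_+\le2\Lambda$ and $N_+\le N^2$, so $\underline r_+\ge B^{-5/2}N^{-2}$. ∎

### S1.5 Supporting Lemmas

**Lemma 1.** *Under Assumption 1, there are constants $H,B_0,C_0$ such that the following hold.*

*(a) $e^{cB}\le N\le\min(K,e^{CB})$. In Regimes I and II, $N\le Ke^{-cB}$. In Regime II, $c\le s_*\le1-c$.*

*(b) $\mathbb E_*U\le0$ in Regime I, and $\mathbb E_*U=0$ otherwise. Also $cB\le\mathrm{Var}_*U\le CB$.*

*(c) Every unit interval has $\mathbb P_*$-probability at most $C/\sqrt B$ of containing $U$. For $B\ge B_0$, we have $\mathbb P_*(|U-\mathbb E_*U|\le H)\ge B^{-1/2}$ and $\mathbb P_*(U\le\mathbb E_*U)\ge1/3$.*

*(d) The event $\mathcal E=\{B/2\le\|Z\|^2\le C_0B\}$ has $\mathbb P_*$-probability at least $1-2e^{-cB}$. For $0\le u\le c$, $\mathbb E_*e^{u\|Z\|^2}\le e^{CuB}$.*

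*Proof.* All $\rho_b$ lie in $[c,1-c]$, so $cB\le\Lambda''\le CB$ on $[0,1]$. Since $\Lambda(s)\ge sJ_0$, we have $\log N\ge\min(\log K,J_0)\ge cB$. Taking $s=0$ and $s=1$ bounds $N$ from above.

In Regime II, $\Lambda'(s_*)=\log K$, so $\Lambda''\le CB$ keeps $s_*$ away from $0$ and $1$. In Regimes I and II, strong convexity gives $\log K-\log N\ge cBs_*^2\ge cB$. This proves (a).

Part (b) follows from $\mathbb E_*U=\Lambda'(s_*)-\log M$ and $\mathrm{Var}_*U=\Lambda''(s_*)$.

Under $\mathbb P_*$, the coordinates of $Z$ are independent centered Gaussians with variances $(1\mp s_*\rho_b)^{-1}\in[1/2,C]$. Part (d) is then a standard chi-square bound. Moreover, $U-\mathbb E_*U$ is a sum of $2B$ independent centered terms with bounded third absolute moments. The Berry–Esseen theorem approximates its distribution function within $C/\sqrt B$. This gives (c), on choosing first $H$ and then $B_0$ large. ∎

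The case $p=2$ of the next lemma is a Gebelein-type inequality; compare Beśka and Ciesielski (2006).

**Lemma 2.** *Let $u_1,\dots,u_m$ be jointly Gaussian, each with law $\mathcal N(0,I_d)$, and with joint covariance at most $aI$, where $a\ge1$. For $1\le p\le2$,*

$$\mathbb E\Big|\sum_j\{f(u_j)-\mathbb Ef(u_j)\}\Big|^p\le2am\,\mathbb E|f(u_1)|^p.$$

*Proof.* Write $u_j=V_j^\top G$, with $G$ standard Gaussian and $V_j^\top V_j=I$. The projections $V_jV_j^\top$ sum to at most $aI$.

On the $k$th Wiener chaos, $k\ge1$, conditional expectation $E_j$ given $u_j$ acts as $(V_jV_j^\top)^{\otimes k}$. This is at most $V_jV_j^\top\otimes I$. Hence $\sum_jE_j\preceq aI$ on centered variables.

Let $f_j=f(u_j)-\mathbb Ef(u_j)$ and $F=\sum_jf_j$. Then

$$\|F\|_2^2=\sum_j\langle f_j,E_jF\rangle\le\Big(\sum_j\|f_j\|_2^2\Big)^{1/2}\sqrt a\,\|F\|_2.$$

So the map $f\mapsto F$ has norm at most $\sqrt{am}$ on $L^2$. Its norm on $L^1$ is at most $2m$. The Riesz–Thorin theorem gives the claim. ∎

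The last lemma bounds the Fisher information about time along the Ornstein–Uhlenbeck flow, with no dependence on the dimension. It combines the Bakry–Émery calculus with the Hessian bound used by Eldan and Lee (2018).

**Lemma 3.** *Let $\mu$ be a finite mixture of nondegenerate Gaussian laws on $\mathbb R^d$. Let $p_t$ be the density of $e^{-t}X+\sqrt{1-e^{-2t}}\,G$, where $X\sim\mu$ and $G\sim\gamma_d=\mathcal N(0,I_d)$ are independent. For every $\delta>0$,*

$$\int_\delta^\infty\int\frac{(\partial_tp_t)^2}{p_t}\,dx\,dt\le\frac{\mathrm{KL}(\mu\|\gamma_d)}\delta.$$

*Proof.* Put $V=-\log p_t$, $g=\log(p_t/\gamma_d)$ and $\mathcal D(t)=\mathrm{KL}(p_t\|\gamma_d)$. The derivatives of $g$ grow at most polynomially, which justifies the integrations by parts in (K1).

The Fokker–Planck equation gives $\partial_t\log p_t=\mathrm{tr}\,\nabla^2g-\nabla V\cdot\nabla g$. Differentiating the Gaussian convolution twice gives

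$$\nabla^2V=\frac I{1-e^{-2t}}-\frac{e^{-2t}}{(1-e^{-2t})^2}\,\mathrm{Cov}(X\mid x)\preceq\left(1+\frac1{2t}\right)I,$$

where the covariance is conditional on the value $x$ at time $t$. By (K1),

$$\int\frac{(\partial_tp_t)^2}{p_t}=\int\left(\|\nabla^2g\|_F^2+\nabla g^\top\nabla^2V\,\nabla g\right)p_t\le\frac{\mathcal D''(t)}2-\frac{\mathcal D'(t)}{2t}.$$

The function $\mathcal D$ is nonnegative, nonincreasing and convex, so $-\mathcal D'(\delta)\le\mathcal D(0)/\delta$. The integral over $t\ge\delta$ is therefore at most $-\mathcal D'(\delta)/2+\mathcal D(\delta)/(2\delta)\le\mathcal D(0)/\delta$. ∎

### S1.6 Known Technical Lemmas

**(K1) Bochner's formula and entropy dissipation** (Bakry, Gentil and Ledoux 2014). In the notation of Lemma 3,

$$\int(\mathrm{tr}\,\nabla^2g-\nabla V\cdot\nabla g)^2e^{-V}=\int\left(\|\nabla^2g\|_F^2+\nabla g^\top\nabla^2V\,\nabla g\right)e^{-V},$$

$$\mathcal D'(t)=-\int\|\nabla g\|^2p_t,\qquad\mathcal D''(t)=2\int\left(\|\nabla^2g\|_F^2+\|\nabla g\|^2\right)p_t.$$

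**(K2) Entropy contraction** (same reference). For every law $\mu$ on $\mathbb R^B$ and every $p\in[0,1]$, the output law $\mu\mathsf K_p$ satisfies $\mathrm{KL}(\mu\mathsf K_p\|\gamma)\le p\,\mathrm{KL}(\mu\|\gamma)$.

**(K3) Second moment of a broken sample** (Bai and Hsing 2005; Jiao, Wu and Xu 2025, Theorem 1). Let $\bar P'$ be the law of $K$ independent pairs from $P$ whose pairing is permuted uniformly, and let $Q$ be the product of the marginals of $P$. Suppose the kernel $dP/dQ\in L^2(Q)$ has singular values $1=\ell_0>\ell_1\ge\ell_2\ge\cdots$. Then $\int(d\bar P'/dQ^{\otimes K})^2\,dQ^{\otimes K}$ is the coefficient of $z^K$ in $\prod_{k\ge0}(1-z\ell_k^2)^{-1}$. In particular, it is at most $\prod_{k\ge1}(1-\ell_k^2)^{-1}$.
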